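# GENERIC CONSTRAINTS AND THE GAP IN SECOND-ORDER CONDITIONS. THE EXPONENT 2/3

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We consider minimization under the constraint $F(x)\in C$, where $F:R^n\to R^k$ and $C$ is an arbitrary convex polyhedron. For $n>k$ we find all pairs $(n,k)$ for which a generic $F$ is 2-normal with respect to every $C$. They include all pairs with $n-k\ge n^{2/3}$. For such $F$, by a theorem of Arutyunov, every local minimum satisfies second-order sufficient conditions after an arbitrarily small change of the second derivatives. We prove that no choice of second-order conditions can lower the exponent $2/3$. If $n$ is large and $n-k\le n^{2/3}/13$, then for an open set of $C^4$ data there are an affine subspace $C$ and a strict local minimum for which no such change exists.

## 1. INTRODUCTION

**1.** Let $f:R^n\to R$ and $F:R^n\to R^k$ be twice continuously differentiable, and let $C\subseteq R^k$ be a convex polyhedron. Consider the problem

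$$f(x)\to\min,\qquad F(x)\in C.\tag{1.1}$$

The polyhedron is arbitrary, so all right-hand sides are allowed in the constraints. Hence abnormal points, at which the constraints are degenerate, occur even for generic $F$.

Arutyunov [1, 2] found second-order necessary conditions that keep their content at abnormal points. He also singled out the 2-normal mappings $F$, for which the gap between these conditions and sufficient ones is minimal. This means that the gap is closed by an arbitrarily small change of the second derivatives, with the values and first derivatives at the given point kept fixed.

**2.** Put $m=n-k$ and let $m>0$. Theorem 5.2 of [1] states that a generic $F$ is 2-normal at all points if

$$n<\min\{\tfrac12(m^2+m+2),\ 2(m+2)\}.\tag{1.2}$$

Thus it needs about twice as many variables as constraints. We are not aware of a wider range in the later literature; see [3, 4] for accounts of the theory.

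This raises two questions. How many constraints can be imposed before 2-normality ceases to be generic? And beyond that number, could other second-order conditions have a minimal gap for generic constraints?

**3.** In §3 we answer the first question. For $m>0$, the mappings that are 2-normal with respect to all polyhedra are generic if and only if

$$n<\nu(m):=\min\{\tfrac12(m^2+m+2),\ D(m+D)\},\qquad D=\lceil\sqrt m\,\rceil.\tag{1.3}$$

Both terms exceed $m^{3/2}$, so $n-k\ge n^{2/3}$ is enough. For $m=100$, condition (1.2) allows 103 constraints, whereas the exact number is 999.

In §5 we show that the answer to the second question is negative, up to a constant factor. Let $n$ be large and $n-k\le n^{2/3}/13$. Then for an open set of $C^4$ pairs $(f,F)$ and a suitable affine subspace $C$, there is a strict local minimum at which no conditions involving only two derivatives have a minimal gap. For infinitely many values of $m$ the same holds with $C$ a point, as soon as $n\ge6m^{3/2}$. The proof uses auxiliary results on quadratic mappings, which are obtained in §4.

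## 2. NOTATION AND DEFINITIONS. TWO LEMMAS

**1.** By $C^r_s(R^n,R^k)$ we denote the space of $C^r$ mappings with the Whitney topology. The index $\operatorname{ind}_Zq$ of a quadratic form $q$ is the largest dimension of a subspace of $Z$ on which $q$ is negative definite. The radical of $q$ is the kernel of its bilinear form. For a quadratic mapping $Q$, the associated symmetric bilinear mapping is written $Q(\cdot,\cdot)$.

For $x\in R^n$ put $Z=\operatorname{Ker}F'(x)$ and $d=\operatorname{codim}\operatorname{Im}F'(x)$, so that $\dim Z=m+d$. Set

$$\mathcal F_2(x)=\{y\ne0:\ F'(x)^*y=0,\ \operatorname{ind}_Z\langle y,F''(x)\rangle\le d\}.$$

Let $N_C$ and $T_C$ be the normal and tangent cones to $C$ at $F(x)\in C$. Following [1], $F$ is *2-normal at $x$ with respect to $C$* if $0\notin\operatorname{conv}(\mathcal F_2(x)\cap N_C)$. We call $F$ *2-normal* if this holds for every polyhedron at every feasible point. Taking $C=\{F(x)\}$, we see that this means

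$$0\notin\operatorname{conv}\mathcal F_2(x)\qquad\forall x.$$

In [1] the set $C$ is a cone. A polyhedron is locally a translated cone, so the local results of [1] apply. The effect of admitting only cones is described in a remark in §3.

**Definition.** A 2-jet of $(f,F)$ at $x$ is *sufficient* if $x$ is a local minimum in (1.1) for every $C^\infty$ pair with this 2-jet. A local minimum $x$ is *approximable* if its 2-jet is a limit of sufficient 2-jets at $x$ with the same values and first derivatives.

Every second-order necessary condition holds at a local minimum, and a second-order sufficient condition can hold only for a sufficient jet. So at a minimum that is not approximable, no second-order conditions have a minimal gap.

We recall two results of [1]. Let $\Lambda_a$ consist of the nonzero $\lambda=(\lambda^0,y)$, with $\lambda^0\ge0$ and $y\in N_C$, for which $\mathcal L_\lambda=\lambda^0f+\langle y,F\rangle$ satisfies $\mathcal L'_\lambda(x)=0$ and $\operatorname{ind}_Z\mathcal L''_\lambda(x)\le d$. By [1, Theorem 3.1], at a local minimum

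$$\Lambda_a\ne\emptyset,\qquad\max_{\lambda\in\Lambda_a,\,|\lambda|=1}\mathcal L''_\lambda(x)[h]^2\ge0\quad\forall h:\ f'(x)h\le0,\ F'(x)h\in T_C.\tag{2.1}$$

Suppose that (2.1) holds and that $F$ is 2-normal at $x$ with respect to $C$. By [1, Theorem 4.3] and its proof, there is $\bar y$ such that the pair $(f+\varepsilon|\cdot-x|^2,\ F+\varepsilon|\cdot-x|^2\bar y)$ has a sufficient 2-jet for every $\varepsilon>0$. In particular, *if $F$ is 2-normal, then all local minima are approximable.*

**2.** The first lemma is the algebraic content of [1, Theorem 5.1]. We give a shorter proof.

**Lemma 2.1.** *If $0\in\operatorname{conv}\mathcal F_2(x)$, then there is a subspace $V\subseteq\operatorname{Ker}F'(x)^*$ of dimension $s$, $1\le s\le d$, such that the forms $\langle y,F''(x)\rangle|_Z$, $y\in V$, have a common radical of dimension at least $m-ds$.*

*Proof.* By Carathéodory's theorem there are $y_0,\dots,y_s\in\mathcal F_2(x)$ with zero sum which span an $s$-dimensional space $V$. Write the corresponding forms on $Z$ as $q_i^+-q_i^-$, where $q_i^\pm\ge0$ and $\operatorname{rank}q_i^-\le d$. The form $\sum q_i^+=\sum q_i^-$ has rank at most $d(s+1)$. Its radical lies in the radical of each $q_i^\pm$ and has dimension at least $m+d-d(s+1)$. $\square$

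**3.** The second lemma produces singular points that survive perturbation. Write $x=(u,w)\in R^{n-N}\times R^N$, and let

$$G=(G^1,G^2):R^n\to R^{n-N}\times R^d.$$

If $\partial_uG^1(x)$ is invertible, the set $\{G^1=G^1(x)\}$ is, near $x$, a graph $\{(U(\zeta),w+\zeta)\}$. Define the *reduced mapping*

$$G_x(\zeta)=G^2(U(\zeta),w+\zeta)-G^2(x).$$

Its $r$-jet at zero depends continuously on the $r$-jet of $G$ at $x$.

Suppose that $G_x'(0)=0$. Then $\operatorname{Ker}G'(x)$ is the tangent space of the graph, and $y=(y^1,y^2)\mapsto y^2$ identifies $\operatorname{Ker}G'(x)^*$ with $R^d$. For such $y$ the point $x$ is critical for $\langle y,G\rangle$. Therefore

$$\langle y,G''(x)\rangle|_{\operatorname{Ker}G'(x)}=\langle y^2,G_x''(0)\rangle.\tag{2.2}$$

Let $P_r$ be the space of polynomial mappings $R^N\to R^d$ of degree at most $r$ without constant term. Let $[\Phi]_r\in P_r$ consist of the Taylor terms of $\Phi$ at zero of degrees $1,\dots,r$.

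**Lemma 2.2.** *Let $S\subset P_r$ be a submanifold of codimension $c\le n$, and let $\Phi$ be a polynomial mapping with $\Phi(0)=0$ and $[\Phi]_r\in S$. Suppose that $[\partial_1\Phi]_r,\dots,[\partial_N\Phi]_r$ are linearly independent modulo the tangent space $T$ of $S$ at $[\Phi]_r$. Then there is a polynomial mapping $\bar G$ with $\bar G_0=\Phi$ and the following property. Given $\varepsilon>0$, every $G$ sufficiently $C^r$-close to $\bar G$ on the unit ball has a point $x$ with $|x|<\varepsilon$ and $[G_x]_r\in S$.*

*Proof.* We use Mather's unfolding construction [5]. Complete the given $N$ vectors to a basis of $P_r/T$ by $p_1,\dots,p_{c-N}$, and set

$$\bar G(u,w)=\Big(u,\ \Phi(w)+\sum_{l=1}^{c-N}u_lp_l(w)\Big).$$

Near $[\Phi]_r$ let $S=g^{-1}(0)$, where $g$ is a submersion into $R^c$. Consider the mapping $x\mapsto g([G_x]_r)$ on the $c$-dimensional subspace $\{u_l=0,\ l>c-N\}$. For $G=\bar G$ it vanishes at the origin and has an invertible derivative there. Its degree on a small ball is therefore nonzero. For $G$ close to $\bar G$ the mapping changes uniformly little, so it still has a zero in that ball. $\square$

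## 3. THE RANGE OF GENERICITY OF 2-NORMAL MAPPINGS

**1.** Recall that $\nu(m)$ and $D$ are defined by (1.3).

**Theorem 3.1.** *Let $k\ge1$, $m=n-k\ge1$ and $r\ge2$.*

*(a) If $n<\nu(m)$, then the 2-normal mappings form an open dense subset of $C^r_s(R^n,R^k)$.*

*(b) If $n\ge\nu(m)$, then every $F$ in some nonempty open subset of $C^r_s(R^n,R^k)$ has a point $x$ at which it is not 2-normal with respect to $C=\{F(x)\}$. Moreover, (2.1) holds there for $f=-|\cdot-x|^2$, but $x$ is not a local minimum for any pair with the same 1-jet and sufficiently close second derivatives at $x$.*

*Proof.* Let $\Sigma$ be the set of 2-jets of $F$ for which $0\in\operatorname{conv}\mathcal F_2(x)$. The proof has three steps.

*Step 1. The set $\Sigma$ is closed and semialgebraic.* A jet lies in $\Sigma$ exactly when there exist

- unit vectors $y_0,\dots,y_k\in\operatorname{Ker}F'(x)^*$ with a vanishing convex combination, and
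- $m$-dimensional subspaces $\Pi_i\subseteq\operatorname{Ker}F'(x)$ on which $\langle y_i,F''(x)\rangle\ge0$.

These conditions are closed and semialgebraic, and the auxiliary data range over a compact set. The assertion follows.

*Step 2. We show that $\operatorname{codim}\Sigma\ge\nu(m)$.* The jets of corank $d$ have codimension $dN$, where $N=m+d$. For $d\ge D$ this is already at least $\nu(m)$.

Let $d<D$, so that $m>d^2$. Fix $s$ as in Lemma 2.1 and put $\kappa=m-ds$. Then

$$\kappa=m-d^2+d(d-s)\ge1+s(d-s).\tag{3.1}$$

The space $V$ depends on $s(d-s)$ parameters, and a $\kappa$-dimensional subspace of $Z$ depends on $\kappa(N-\kappa)$ parameters. To place that subspace in the common radical we must impose $s(\kappa(N-\kappa)+\kappa(\kappa+1)/2)$ independent linear conditions on $F''(x)$. Since $N-\kappa=d(s+1)$, this part of $\Sigma$ has codimension at least $dN+E$, where

$$E=\tfrac12s\kappa(\kappa+1)+(s^2-1)d\kappa-s(d-s).$$

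If $s=1$, then

$$dN+E=\tfrac12(m^2+m+2)+\tfrac32d(d-1)\ge\nu(m).$$

Let $s\ge2$ and $j=D-d$. By (3.1), $E\ge\kappa^2+1+(s^2-1)d\kappa$. Also $D(m+D)-dN=j\kappa+j^2+jd(s+2)$. So it is enough to have

$$\kappa^2+1+(s^2-1)d\kappa\ge j\kappa+j^2+jd(s+2).\tag{3.2}$$

This holds whenever $\kappa\ge2j$, since then $\kappa^2\ge j\kappa+j^2$ and $(s^2-1)\kappa\ge j(s+2)$. If $j\ge2$, then $m>(D-1)^2$ and $d\ge2$ give

$$\kappa\ge(d+j-1)^2+1-d^2\ge1+4(j-1)\ge2j.$$

There remains the case $j=\kappa=1$. Here $s=d$ by (3.1), and (3.2) holds for $s\ge3$. For $s=d=2$ we have $m=5$ and $dN+E=22>16=\nu(5)$. The estimate is proved.

If $n<\nu(m)$, then $\Sigma$ is a finite union of submanifolds of codimension greater than $n$. By the jet transversality theorem and the density of smooth mappings [6, Chapters 2, 3], the mappings whose 2-jets avoid $\Sigma$ are dense. They form an open set because $\Sigma$ is closed. This proves (a).

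*Step 3. Proof of (b).* We apply Lemma 2.2 to 2-jets, with $N=m+d$. There are two cases.

Suppose first that $n\ge D(m+D)$, and take $d=D$. Since $d+1\le N\le d(d+1)$, we can split $w\in R^N$ into blocks $w^{(0)},\dots,w^{(d)}$ of dimensions between $1$ and $d$. The forms

$$q_i(w)=|w|^2-(d+1)|w^{(i)}|^2,\qquad i=0,\dots,d,$$

are nondegenerate, have index at most $d$, and sum to zero. Take $\Phi=(q_1,\dots,q_d)$, and let $S$ consist of the elements of $P_2$ without linear terms. Then $c=dN$, and the $\partial_i\Phi$ are independent linear mappings, so the lemma applies. For a quadratic mapping close to $\Phi$, its components and the negative of their sum still have index at most $d$.

Suppose next that $n\ge\frac12(m^2+m+2)$, and take $d=1$. Let

$$\Phi=w_1w_2+w_3^3+\dots+w_N^3,$$

and let $S$ consist of the indefinite quadratic forms of rank two. Then $c=m+1+\frac12m(m-1)=\frac12(m^2+m+2)$. The space $T$ consists of the quadratic forms vanishing on $\{w_1=w_2=0\}$. The derivatives $w_2,w_1,3w_3^2,\dots,3w_N^2$ are independent modulo $T$, so the lemma applies again. A form in $S$ and its negative both have index one.

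In both cases, by (2.2), every $F$ near $\bar G$ has a point $x$ at which $\mathcal F_2(x)$ contains vectors $y_0,\dots,y_d$ with zero sum. Thus $F$ is not 2-normal at $x$, and the multipliers $(0,y_i)$ give (2.1).

In both cases $[\Phi]_2$ has a zero $h\ne0$ at which its derivative is onto. In the first case take all blocks of norm one, and in the second take $h=(1,0,\dots,0)$. Let $(\tilde f,\tilde F)$ be a perturbed pair as in (b). For small $\tau>0$ the mapping $\zeta\mapsto\tau^{-2}\tilde F_x(\tau\zeta)$ is uniformly close to $[\Phi]_2$ near $h$. By degree theory it has a zero there. So $x$ is not isolated in the feasible set. Since $\tilde f$ has a strict local maximum at $x$, the point is not a local minimum. $\square$

*Remark.* If only cones $C$ are admitted, genericity in (a) is unaffected, and 2-normality still fails on an open set when $n\ge\nu(m)+D$. In that case $\bar G$ has $d$ unused variables $u'_1,\dots,u'_d$. Add $1$ to the corresponding components of $\bar G^1$, and add $(u'_l)^2$ to the $l$th component of $\bar G^2$. The reduced mappings do not change. For $G=\bar G$, the expression

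$$G^2-\partial_uG^2\,(\partial_uG^1)^{-1}G^1$$

vanishes at the origin and has differential $-2\,du'$ there. Its vanishing can therefore be adjoined to the equations in the proof of Lemma 2.2. This gives $F(x)\in\operatorname{Im}F'(x)$, so $\mathcal F_2(x)\subseteq N_C$ for the line $C$ spanned by $F(x)$.

**2.** Condition (1.2) is (1.3) with $D$ replaced by $2$. The argument of [1] excludes all points of corank two or more, whereas Step 2 admits coranks up to about $\sqrt m$. The largest admissible values of $k$ compare as follows.

| $n-k$ | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 100 |
|---|---|---|---|---|---|---|---|---|
| by (1.2) | 6 | 8 | 9 | 10 | 11 | 12 | 13 | 103 |
| exact | 6 | 10 | 15 | 21 | 24 | 26 | 45 | 999 |

Part (b) concerns the particular conditions (2.1). To treat all second-order conditions at once we need a different construction.

## 4. SURJECTIVE QUADRATIC MAPPINGS WITHOUT ZEROS

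**1.** A quadratic mapping $Q:R^a\to R^e$ is proper exactly when $Q(x)\ne0$ for $x\ne0$. It is *stably surjective* if all quadratic mappings close to it are surjective. Surjectivity alone need not be stable [7].

Conditions under which a surjective quadratic mapping has a nontrivial zero are studied in [7, 8], and we claim no novelty for the next bound. Its proof is the covering argument behind the topological central point theorem [9].

**Lemma 4.1.** *If $Q:R^a\to R^e$ is proper and surjective, then $a\le e^2$.*

*Proof.* Let $\pi=Q/|Q|:S^{a-1}\to S^{e-1}$. For $v\in S^{e-1}$ choose $x_v$ with $Q(x_v)=-v$, and put $L_v=Q(x_v,\cdot)$. Suppose that $Q(x)=\tau^2v$, $\tau>0$, and $L_vx=0$. Then $Q(x+\tau x_v)=0$, so $x=-\tau x_v$ and $Q(x)=-\tau^2v$, a contradiction. By compactness, $L_v$ has no zeros on $\pi^{-1}(O_v)$ for some neighbourhood $O_v$ of $v$.

Triangulate $S^{e-1}$ so finely that the star of each vertex $b$ of the barycentric subdivision lies in some $O_{v(b)}$. Let $\chi_b$ be the barycentric coordinate of $b$. For $j=0,\dots,e-1$ put

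$$\Theta_j(x)=\sum_b\chi_b(\pi(x))\,L_{v(b)}x,$$

where $b$ runs over the barycentres of the $j$-dimensional simplices. Each sum has at most one nonzero term, and at least one sum has such a term. Hence $\Theta:S^{a-1}\to R^{e^2}$ is continuous, odd and nowhere zero. The Borsuk–Ulam theorem gives $a\le e^2$. $\square$

**2.** We also need examples of the same order that are stable under perturbation.

**Lemma 4.2.** *For $e\equiv7\pmod 8$ there is a proper, stably surjective quadratic mapping $R^a\to R^e$ with $a=(e+1)(e+3)/8$.*

*Proof.* Write $e=4s+3$ with $s$ odd, and put $p=2(s+1)$.

*Step 1. The construction.* For $z=(t,r_1,\dots,r_s)\in R^{s+1}$ let $A(z)\in R^s$ have components $r_j(r_j-t)$. The zeros of $A$ are the multiples of the vectors of $W=\{1\}\times\{0,1\}^s$. At each nontrivial zero, $\partial A/\partial r$ is invertible.

There are linearly independent linear forms $\rho_0,\dots,\rho_s$ in $z$, and a partition $W=W_0\cup\dots\cup W_s$ into sets of odd cardinality, such that for $\omega\in W_i$

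$$\rho_j(\omega)\ne0\ \ \forall j,\qquad3\sum_{j\ne i}|\rho_j(\omega)|<|\rho_i(\omega)|\le\tfrac12.\tag{4.1}$$

Indeed, for $i\ge1$ let $W_i$ consist of the single vector with $r_i=1$ and all other $r_j=0$. Let $W_0$ contain the remaining $2^s-s$ vectors. The forms $\rho_j=r_j$, $j\ge1$, and $\rho_0=(3s+1)(t-\sum r_j)$ satisfy the strict inequality in (4.1). A small perturbation and a common rescaling give the other requirements.

Split $R^p$ into orthogonal planes $E_0,\dots,E_s$. Let $T_j$ be the operator equal to $2I$ on $E_j$ and to $I$ on $E_j^\perp$. For $x_0,\dots,x_s\in R^p$ define $Q=(A,H,B)$, with values in $R^s\times R^{s+1}\times R^p=R^e$, by

$$H_j=|x_j|^2+\rho_j(z)^2-t^2,\qquad B=\sum_{j=0}^s\rho_j(z)T_jx_j.$$

The number of variables is $(s+1)(p+1)=(e+1)(e+3)/8$.

Suppose that $Q=0$. If $t=0$, then all the variables vanish. Otherwise we may assume that $z\in W_i$ for some $i$. Then $3/4\le|x_j|^2\le1$ for all $j$, and (4.1) gives $|B|\ge(\sqrt3/2-2/3)|\rho_i|>0$. Thus $Q$ is proper.

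*Step 2. Restriction to a subspace.* Fix a nonzero value $c=(\gamma,b,v)$. We shall find a bounded open set, in an $e$-dimensional subspace, on which $Q$ has nonzero degree over $c$. Every quadratic mapping near $Q$ then takes all values near $c$. Homogeneity and the compactness of the unit sphere give stable surjectivity.

Choose $i$ with $b_i=\min_jb_j$. For the rest of the proof $j$ runs over the indices different from $i$. Choose unit vectors $w_j\in E_j$ orthogonal to $v$. Restrict $Q$ to the $e$-dimensional subspace $\{x_j=\mu_jw_j\ \forall j\}$, with coordinates $(z,x_i,\mu)$.

The value $c$ lies in the convex cone

$$K=\{(\gamma',b',v'):\ b'_i\le b'_j,\ v'\perp w_j\ \ \forall j\}.$$

For a value in $K$, the equation $B=v'$ reads

$$\rho_ix_i=T_i^{-1}v'-2\sum_j\rho_j\mu_jw_j.$$

The vectors on the right are mutually orthogonal, so

$$\rho_i^2|x_i|^2=|T_i^{-1}v'|^2+4\sum_j\rho_j^2\mu_j^2.\tag{4.2}$$

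Suppose in addition that $\gamma'=0$ and $b'_i=0$, and look for solutions with $z\ne0$ and all $\mu_j>0$. The equation $A=0$ gives $z=t\omega$ with $\omega\in W$. The equations for $H_j$ give $\mu_j^2=t^2(1-\rho_j(\omega)^2)+b'_j$, and the equation for $B$ gives $x_i$. Each of these eliminations has an invertible Jacobian. The remaining equation $H_i=0$, multiplied by $\rho_i^2$, becomes

$$\alpha t^4-\beta t^2=|T_i^{-1}v'|^2,\tag{4.3}$$

where, with all forms evaluated at $\omega$,

$$\alpha=\rho_i^2(1-\rho_i^2)-4\sum_j\rho_j^2(1-\rho_j^2),\qquad\beta=4\sum_j\rho_j^2b'_j.$$

Simple nonzero roots of (4.3) thus give nondegenerate solutions. By (4.1), $\alpha>(3/4-4/9)\rho_i^2>0$ for $\omega\in W_i$. For $\omega\in W_j$ we have $\alpha\le\rho_i^2-3\rho_j^2<0$.

If $\gamma=0$, $v=0$ and $b_i=0$, then some $b_j$ is positive. For $\omega\in W_i$ we get $\beta>0$ and the simple root $t=\sqrt{\beta/\alpha}$. A small ball around this solution is the required open set.

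*Step 3. All other values of $c$.* Put $R=\rho_i^2+|x_i|^2$ and

$$\Omega=\{(z,x_i,\mu):\ \mu_j>0,\ 2\rho_j^2<R\ \ \forall j\}.$$

Consider a point of $\partial\Omega$ whose image lies in $K$. From $H_j\ge H_i$ we get $\mu_j^2\ge R-\rho_j^2\ge R/2$. If $R>0$, it follows that $2\rho_j^2=R$ for some $j$. Then

$$4\rho_j^2\mu_j^2\ge R^2>R^2/4\ge\rho_i^2|x_i|^2,$$

contrary to (4.2). Hence $R=0$, so $z=0$ and $x_i=0$. The image of the point therefore has the form $(0,b',0)$ with $b'_i=0$.

The value $c$ is not of this form. Put $v_0=v$ if $v\ne0$, and otherwise take any nonzero $v_0\in E_i$. The segment from $c$ to $c_0=(0,0,v_0)$ lies in $K$ and misses $Q(\partial\Omega)$. Since $Q$ is proper, its degrees over $c$ and $c_0$, on the intersection of $\Omega$ with a large ball, are equal.

Every solution of $Q=c_0$ has $z\ne0$. By (4.3), those with all $\mu_j>0$ are nondegenerate and come in pairs, one pair for each $\omega\in W_i$. They lie in $\Omega$, because $R=t^2$ and $2\rho_j^2\le t^2/2$.

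Let $J$ be the operator on $R^p$ equal to $-I$ on the span of the $w_j$ and to $I$ on its orthogonal complement. The involution

$$(z,x_i,\mu)\mapsto(-z,-Jx_i,\mu)$$

preserves $A$ and $H$ and replaces $B$ by $JB$. It interchanges the two solutions of each pair. Its determinant is $(-1)^{(s+1)+p+s}=-1$, and $\det J=(-1)^s=-1$. Hence the two solutions have Jacobians of the same sign. The degree is therefore twice a sum of $|W_i|$ numbers $\pm1$. It is nonzero because $|W_i|$ is odd. $\square$

## 5. MINIMA AT WHICH THE GAP CANNOT BE CLOSED

**1.** Let $e\equiv7\pmod 8$. By Lemmas 4.1 and 4.2 there is a largest $a=a_e$ for which a proper, stably surjective quadratic mapping $R^a\to R^e$ exists. Put $m_e=a_e+1-e$. Then

$$\tfrac18(e^2-4e+11)\le m_e\le e^2-e+1.\tag{5.1}$$

**Theorem 5.1.** *Let $e\equiv7\pmod8$, $n\ge(2e-1)(m_e+e)+e+2$ and $k\ge n-m_e$. Then every pair $(f,F)$ in some nonempty open subset of $C^4_s(R^n,R^{k+1})$ has a point $x$ with the following properties. For*

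$$C=\{y:\ y_i=F_i(x),\ i=1,\dots,n-m_e\}$$

*the point $x$ is a strict local minimum in (1.1), with quadratic growth of $f$ on the feasible set, and it is not approximable.*

*Proof.* The other components of $F$ play no part, so let $k=n-m_e$. Put $a=a_e$ and $N=a+1$, so that $k=n-N+e$. Fix a proper, stably surjective $Q:R^a\to R^e$, scaled so that $|Q(\xi)|\ge5|\xi|^2$, and a unit vector $v\in R^e$.

*Step 1. The choice of the point.* For $\zeta=(\xi,t)\in R^a\times R$ put

$$\Psi(\zeta)=\big(Q(\xi)+t^4v,\ \ \xi_1+4|\zeta|^2\big)\in R^e\times R.$$

We apply Lemma 2.2 to $\Psi$, with $G=(F,f)$, $d=e+1$ and $r=3$.

Let $V\subset P_3$ be the space of pairs $(\Phi,\varphi)$ such that $\Phi$ has no linear terms and no terms in $t\xi_i$, $t^2$, $t^3$, while $\varphi$ has zero coefficient at the monomial $t$. Its codimension is $2eN+e+1$. Consider the mapping

$$R^a\times V\to P_3,\qquad(\eta,P)\mapsto P(\xi-t\eta,t).$$

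At $(0,[\Psi]_3)$ its derivative in a direction $\eta\ne0$ has first component $-2tQ(\xi,\eta)$. This is nonzero because $Q(\eta)\ne0$, so the derivative does not lie in $V$. The mapping is thus an immersion there. The image $S$ of a small neighbourhood is a submanifold of codimension

$$2eN+e+1-a=(2e-1)N+e+2\le n.$$

The first components of the tangent vectors to $S$ at $[\Psi]_3$ contain neither linear terms nor $t^3$. The first components of the partial derivatives of $\Psi$ are the independent linear mappings $\partial Q/\partial\xi_i$ and the cubic $4t^3v$. Hence Lemma 2.2 applies.

Let $(F,f)$ be sufficiently $C^4$-close to $\bar G$, and let $x$ be the point given by the lemma. Substitute $\xi+t\eta$ for $\xi$, with the appropriate small $\eta$. The reduced mapping $(\Phi,\varphi)$ then has its 3-jet in $V$, and its 4-jet is as close to $\Psi$ as we wish.

*Step 2. The point $x$ is a minimum.* The quadratic part of $\Phi$ depends only on $\xi$, and each of its cubic terms contains some $\xi_i$. The linear part of $\varphi$ depends only on $\xi$. So for small $\zeta$

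$$|\Phi(\zeta)|\ge4|\xi|^2-|\xi||\zeta|^2-2|\zeta|^4,\qquad\varphi(\zeta)\ge-2|\xi|+3|\zeta|^2.$$

The feasible points near $x$ correspond to the zeros of $\Phi$. At such a zero the first inequality gives $|\xi|\le|\zeta|^2$. The second then gives $\varphi(\zeta)\ge|\zeta|^2$.

*Step 3. No nearby jet is sufficient.* Let $\tilde f,\tilde F$ be polynomials of degree at most two with the same 1-jet at $x$ as $f,F$ and with close second derivatives. The reduced mapping $\tilde F_x$ has no linear part. Its quadratic part $\tilde Q:R^{a+1}\to R^e$ is close to $(\xi,t)\mapsto Q(\xi)$.

Every quadratic mapping near $\tilde Q$ is already surjective on $\{t=0\}$. Thus $\tilde Q$ is stably surjective. *By the maximality of $a$, it has a nontrivial zero.* By (2.2), there is a nonzero $h\in\operatorname{Ker}F'(x)$ with

$$\tilde F''(x)[h]^2\in\operatorname{Im}F'(x).$$

Changing the sign of $h$ if necessary, we have $f'(x)h\le0$.

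Since $\varphi'(0)\ne0$, the functional $f'(x)$ does not vanish on $\operatorname{Ker}F'(x)$. We can therefore choose $g\in R^n$ with

$$F'(x)g+\tfrac12\tilde F''(x)[h]^2=0,\qquad f'(x)g+\tfrac12\tilde f''(x)[h]^2<0.$$

On the curve $\gamma(\tau)=x+\tau h+\tau^2g$ we have $\tilde f(\gamma(\tau))<f(x)$ for small $\tau>0$, and $\tilde F(\gamma(\tau))-F(x)=O(\tau^3)$. As $h\ne0$, there is a smooth function $\ell$ on $R^n$ with $\ell(\gamma(\tau))=\tau$ for small $|\tau|$. The smooth mapping

$$\hat F=\tilde F-\big(\tilde F\circ\gamma\circ\ell-F(x)\big)$$

has the same 2-jet at $x$ as $\tilde F$, and $\hat F(\gamma(\tau))=F(x)$ for small $|\tau|$. So $x$ is not a local minimum for $(\tilde f,\hat F)$, and the jet is not sufficient. $\square$

**2.** We can now put the two theorems together.

**Corollary 5.1.** *(a) If $n-k\ge n^{2/3}$, then for an open dense set of $F\in C^4_s(R^n,R^k)$ every local minimum in (1.1) is approximable, for every $C^2$ function $f$ and every convex polyhedron $C$.*

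*(b) If $n$ is sufficiently large and $n-k\le n^{2/3}/13$, then every pair $(f,F)$ in some nonempty open subset of $C^4_s(R^n,R^{k+1})$ has a strict local minimum that is not approximable, for some affine subspace $C$.*

*(c) For infinitely many $m$, the conclusion of (b) holds with $C$ a point whenever $n-k=m$ and $n\ge6m^{3/2}$.*

*Proof.* Part (a) follows from Theorem 3.1, the inequality $\nu(m)>m^{3/2}$, and the results of [1] recalled in §2.

For (b), take the largest $e\equiv7\pmod8$ with $2e^3\le n$. By (5.1),

$$(2e-1)(m_e+e)+e+2\le(2e-1)(e^2+1)+e+2\le2e^3,$$

and $m_e\ge(1-o(1))\,n^{2/3}/(8\cdot2^{2/3})$. Since $8\cdot2^{2/3}<13$, Theorem 5.1 applies for large $n$.

For (c), take $m=m_e$ with $e$ large. By (5.1), $e\le2+\sqrt{8m}$. The lower bound for $n$ in Theorem 5.1 is therefore at most $(4\sqrt2+o(1))m^{3/2}$, and $4\sqrt2<6$. $\square$

**3.** The example in [1, §4] shows that without 2-normality the conditions (2.1) can have a gap that is not minimal. Theorem 5.1 applies to every choice of second-order conditions, and its conclusion survives perturbation of $f$ and $F$, with the point and the right-hand side allowed to move. It says nothing about conditions that use third derivatives, such as those based on 2-regularity [10].

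The threshold for 2-normality is exact, but for approximability we have found only the order $n^{2/3}$ of the threshold. We do not know the best constant, or whether $C$ can be a point throughout the range of Corollary 5.1(b). Finally, all Lagrange multipliers at the minima of Theorem 5.1 have $\lambda^0=0$. We do not know the threshold for minima that have a multiplier with $\lambda^0>0$.
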